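# Conditioned Critics Need Not Learn Faster: Sharp Limits on Correcting Value Mismatch in Parallel Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

When one softmax actor is trained across bandit environments with a common optimal arm, a critic that sees the environment index eventually makes every update an improvement. A shared critic can cause drawdowns forever. Liu et al. (2026) proved this contrast and left open whether it orders the critics over a finite horizon. We show that it does not.

We study oracle value critics, uniform initial logits, and a family of $K$-armed bandits with finitely many reward types, in which almost all arms are equally poor. All guarantees hold with probability tending to one as $K\to\infty$, for step sizes that are constant in time and vanish with $K$. Each partition of the environments into critic heads has a sharp critical step size $\lambda/\log K$, and we give $\lambda$ explicitly. Below it, learning takes order $K/\eta$ updates at step size $\eta$. Above it, learning takes at least stretched exponential time.

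In an example with two equally likely environments, the shared critic learns within $1.3K\log K$ updates, while the conditional critic at the same step size needs more than $\exp(K^{0.9})$. More generally, any prescribed partition can be the only one that learns in polynomial time. When each critic tunes its step size, the worst-case slowdown from full conditioning on this family is $\Theta(1/q_{\min})$, where $q_{\min}$ is the smallest environment probability. Every other partition has unbounded worst-case slowdown.

## 1 Introduction

A sampled policy gradient update multiplies a score vector by the return minus a baseline. An action-independent baseline has no effect on the mean update at a given policy. It does affect which samples are reinforced, and hence which samples are drawn later (Chung et al., 2021; Mei et al., 2022).

Liu et al. (2026) study this feedback when one actor is trained in several environments. A shared critic averages over environments whose values differ, an error they call *value mismatch*. In their bandit model, shared and conditional critics both lead to the common optimal arm. The conditional critic eventually raises the probability of that arm at every update. If the optimal reward varies across environments, the shared critic lowers it infinitely often. Their experiments favor conditioning, but they note that their propositions give no uniform ordering over a finite horizon. We ask how much of such an ordering can be true.

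The obstacle is that *a value critic fits the arms the actor is playing, while the outcome can be decided by arms it rarely plays*. Suppose that the common arms succeed in an easy environment and fail in a hard one, and that the good arms succeed in both. Conditioning removes the noise from the common arms and adds it to the good ones. One of many good but suboptimal arms can then overtake the optimal arm by luck. Table 1 previews the consequence.

| | Optimal arm | $\lceil K^{1/12}\rceil$ decoys | Other arms | Shared critic | Conditional critic |
|---|---|---|---|---|---|
| I | $(1,\,0.4)$ | $(0.9,\,0.3)$ | $(0.6,\,0)$ | stuck until $\exp(K^{0.9})$ | learns by $1.3K\log K$ |
| II | $(0.75,\,0.65)$ | $(0.6,\,0.6)$ | $(0.6,\,0)$ | learns by $1.3K\log K$ | stuck until $\exp(K^{0.9})$ |

**Table 1: Equal mean updates, opposite rankings.** Pairs are rewards in two equally likely environments. Both instances have pooled rewards $(0.7,0.6,0.3)$, uniform initial logits, and $\eta=2/\log K$. The outcomes hold with probability tending to one as $K\to\infty$ (Proposition 3).

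We make two contributions, both for the many-armed family defined in Section 3. First, we find the exact critical step size of every critic obtained by grouping environments into heads. This also gives its best learning time over vanishing step sizes, including the leading constant. Second, we compare the critics. At a common step size, any grouping can beat all the others by a nearly exponential factor. After tuning, a weaker form of the case for conditioning survives. Full conditioning is the only grouping with bounded worst-case slowdown, and that slowdown is of order $1/q_{\min}$.

## 2 Related work

**Does a better informed critic help?** The usual argument for giving a baseline more information is variance reduction (Greensmith et al., 2004; Venkatraman et al., 2026). It has known exceptions. A value baseline can increase gradient variance (see, e.g., Pan et al., 2026), as can a centralized action-value critic (Lyu et al., 2021). Chung et al. (2021) show that variance alone does not determine the learning path. The closest work is Liu et al. (2026), whose model and update we adopt. Their propositions concern the signs of late updates, whereas ours concern learning time.

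**Step sizes in gradient bandits.** Softmax policy gradient converges almost surely at every constant step size (Mei et al., 2024; Robertson et al., 2025). Baudry et al. (2025) identify a threshold between logarithmic and polynomial expected regret for two arms. They also show that avoiding polynomial regret with $K$ arms requires a step size that scales inversely with $K$. That lower bound fixes $K$ and lets the horizon grow. Our threshold describes typical runs as $K$ grows.

Without a baseline, Lattimore (2026b) proves regret $O(K\log K\log T/\eta)$ when $\eta\le\Delta_{\min}^2/(120\Delta_{\max}\log(KT))$, where $\Delta_{\min}$ and $\Delta_{\max}$ are the extreme reward gaps. In a diffusion model, Lattimore (2026a) shows that a nearly optimal arm can, with constant probability, collect the logit mass released by poor arms and lock in. Our traps use this mechanism. For value baselines in discrete time, we show that a factor $1/\log K$ in the step size is necessary even with constant gaps, and we identify the constant. The exponential lower bound of Li et al. (2021) uses exact gradients in an MDP, so it does not distinguish baselines.

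**Urns and exponential functionals.** The early process resembles an urn with feedback and unequal fitness (Drinea et al., 2002; Jiang et al., 2016). We use the classical embedding of urns into independent clocks (Athreya and Karlin, 1968; Rubin's construction in Davis, 1990). An arm's explosion time is then approximately an exponential functional of a compound Poisson process. The negative moment formulas for such functionals (Bertoin and Yor, 2005) suggested our rate function. We prove the required estimates directly.

## 3 Problem setting: one policy, many environments, many arms

**A critic for every partition.** Let $\mathcal Z$ be a finite set of at least two environments, with probabilities $q_z>0$ and $q_{\min}:=\min_zq_z$. Arm $a$ has deterministic reward $r_z(a)\in[0,1]$ in environment $z$, and $V_z^\pi:=\sum_a\pi(a)r_z(a)$. We regard $f\in\mathbb R^{\mathcal Z}$ as a random variable under $q$, with mean $\bar f=\mathbb Ef$.

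For a partition $\mathcal P$ of $\mathcal Z$, let $(\mathcal Pf)_z$ be the conditional mean of $f$ on the cell containing $z$. The *$\mathcal P$-critic* is the oracle baseline $\mathcal PV^\pi$, which has one head per cell. A single cell gives the shared critic, and singleton cells give the conditional critic.

> **Algorithm 1: Softmax policy gradient with a $\mathcal P$-critic**
>
> Set $\theta_0=0$. For $t=0,1,2,\dots$:
> 1. Draw $Z_t\sim q$ and $a_t\sim\pi_t:=\operatorname{softmax}(\theta_t)$ independently.
> 2. Form the residual $Y_t:=r_{Z_t}(a_t)-(\mathcal PV^{\pi_t})_{Z_t}$.
> 3. Set $\theta_{t+1}:=\theta_t+\eta Y_t(\mathbf e_{a_t}-\pi_t)$.

**A family with rare good arms.** An *instance* consists of reward vectors $r^*,r^0,r^1,\dots,r^J\in[0,1]^{\mathcal Z}$, with $J\ge1$, and exponents $\beta_1,\dots,\beta_J\in(0,1)$. We require
$$
r^*_z>r^i_z\quad(z\in\mathcal Z,\ 0\le i\le J),\qquad \bar r^i>\bar r^0\quad(1\le i\le J).
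$$
Its $K$-armed version has one optimal arm $a^*$ with rewards $r^*$, and $\lceil K^{\beta_i}\rceil$ *decoys* with rewards $r^i$ for each $i\ge1$. The remaining *background* arms have rewards $r^0$. Put
$$
A_*:=\bar r^*-\bar r^0,\qquad A_i:=\bar r^i-\bar r^0,\qquad \beta:=\max_{i\ge1}\beta_i,\qquad\beta_0:=1.
$$
The instance is fixed as $K\to\infty$. The step size $\eta=\eta_K>0$ does not depend on $t$, so each $K$ gives a bandit in the model of Liu et al. (2026).

We say that a critic *learns by* $T=T_K$ if $\inf_{t\ge T}\pi_t(a^*)\to1$ in probability. It is *stuck until* $T$ if $\sup_{t\le T}\pi_t(a^*)\to0$ in probability.

**Why a threshold first.** All our comparisons follow from one formula. While background arms hold almost all the probability, an arm of type $i$ has residual close to
$$
y^i:=r^i-\mathcal Pr^0,\qquad \mathbb Ey^i=A_i. \tag{1}
$$
For $y\ne0$ with $\mathbb Ey\ge0$, and for $s>0$, define
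$$
\psi_y(u):=\mathbb Ee^{uy}-1,\qquad I(y,s):=\int_0^\infty\log_+\frac{u}{s\,\psi_y(u)}\,du, \tag{2}
$$
where $\log_+:=\max\{\log,0\}$. Set $I(0,s):=\infty$. The critical constant is
$$
\lambda_{\mathcal P}:=\min_{0\le i\le J}\frac{I(y^i,1/A_*)}{\beta_i}\in(0,\infty). \tag{3}
$$

**Proposition 1 (A sharp threshold for every critic).** *Fix an instance, a partition $\mathcal P$, and $\varepsilon\in(0,1)$. Let $\eta=\eta_K\to0$ and $t_K:=K/(\eta A_*)$.*

*(a) The $\mathcal P$-critic is stuck until $(1-\varepsilon)t_K$.*

*(b) If $\limsup\eta\log K<\lambda_{\mathcal P}$, it learns by $(1+\varepsilon)t_K$.*

*(c) If $\liminf\eta\log K>\lambda_{\mathcal P}$, it is stuck until $\exp(K^\gamma)$ for some $\gamma>0$. If $\liminf\eta\log K$ exceeds one of the terms with $i\ge1$ in (3), this holds for every $\gamma\in(0,1-\beta)$.*

Below their thresholds, all critics therefore learn at the same time to first order. The critic determines how large a step size the actor can use.

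**Corollary 2 (The tuned learning time).** *Fix an instance, a partition $\mathcal P$, and $\varepsilon\in(0,1)$, and let*
$$
T_{\mathcal P}:=\frac{K\log K}{A_*\lambda_{\mathcal P}}.
$$
*For some $\lambda>0$, the $\mathcal P$-critic with $\eta=\lambda/\log K$ learns by $(1+\varepsilon)T_{\mathcal P}$. For every sequence $\eta_K\to0$, it is stuck until $(1-\varepsilon)T_{\mathcal P}$.*

Appendix A proves both statements.

## 4 Critics decide a race among rare arms

Formula (3) has a simple informal reading. In the time variable $s=\eta t/K$, an arm with mean residual $A$ initially follows $d\theta/ds\approx Ae^\theta$, which explodes at $s=1/A$. The optimal arm thus sets the deadline $1/A_*$. A rival of type $i$ beats this deadline with probability about $\exp(-I(y^i,1/A_*)/\eta)$, and there are about $K^{\beta_i}$ such rivals.

The critic enters only through (1), where it subtracts the background's dependence on the environment from every arm. Whether this helps depends on how the rivals respond to the environment. Appendix B proves the three consequences below.

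### 4.1 Two environments: the ordering reverses

**Proposition 3 (Separation in both directions).** *Consider Table 1 with $q=(1/2,1/2)$ and $\eta=2/\log K$. In instance I, the conditional critic learns by $1.3K\log K$ and the shared critic is stuck until $\exp(K^{0.9})$. In instance II, the same statement holds with the critics exchanged.*

The usual diagnostics favor conditioning in instance II. The optimal rewards differ across environments, so Proposition 3 of Liu et al. (2026) gives an eventual ratchet for the conditional critic and persistent drawdowns for the shared one. At $t=0$, the sampled gradient has mean squared norm $O(K^{-11/12})$ under conditioning, against $0.09+o(1)$ under sharing.

Nevertheless, throughout $1.3K\log K\le t\le\exp(K^{0.9})$, sharing leads by $1-o(1)$ in expected optimal-arm probability. It leads by at least $0.1-o(1)$ in expected return.

### 4.2 Multiple environments: any partition can win

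Intermediate amounts of conditioning do not restore an ordering.

**Proposition 4 (Each critic can be the only fast one).** *Fix $\mathcal Z$, $q$, and $\gamma\in(0,1)$. There are constants $\lambda,C>0$ and instances $\mathcal I_{\mathcal P}$, one for each partition $\mathcal P$, with the following properties.*

*(a) Each has one decoy type, and they all have the same $r^*$, $r^0$, $\bar r^1$, and $\beta_1$.*

*(b) On $\mathcal I_{\mathcal P}$ with $\eta=\lambda/\log K$, the $\mathcal P$-critic learns by $CK\log K$. The critic of every other partition is stuck until $\exp(K^\gamma)$.*

The instances have the same mean update at every policy. They have the same value mismatch at the optimal policy and, up to $o(1)$, at the initial policy. These quantities therefore cannot determine which environments should share a head.

### 4.3 Tuned step sizes: the price of conditioning

A stuck critic can be rescued by a smaller step size. By Corollary 2, the comparison after tuning is the ratio $T_{\mathcal P}/T_{\mathcal Q}=\lambda_{\mathcal Q}/\lambda_{\mathcal P}$. Here full conditioning differs from every other choice.

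**Proposition 5 (Only full conditioning has a bounded price).** *There is an absolute constant $C$ such that, for every $\mathcal Z$ and $q$,*
$$
\frac1{q_{\min}}\ \le\ \sup\frac{T_{\rm cond}}{T_{\rm shared}}\ \le\ \sup\max_{\mathcal P}\frac{T_{\rm cond}}{T_{\mathcal P}}\ \le\ \frac{C}{q_{\min}},
$$
*where the suprema range over the instances of Section 3. For every partition $\mathcal P$ with a cell of size at least two, $\sup T_{\mathcal P}/T_{\rm cond}=\infty$.*

With $N$ equally likely environments, conditioning can thus cost a factor $N$ even when every head is exact. It never costs more than $CN$ on this family. The upper bound uses the common optimal arm, which forces $|r^i_z-r^0_z|\le A_*/q_{\min}$. The residual of a critic that merges environments has no such bound in terms of $A_*$.

## 5 Discussion, limitations, and conclusion

**When conditioning is best.** Suppose that $r^i-r^0$ is constant across environments for every decoy type, as with additive reward offsets. The conditional residuals in (1) are then constant. By Jensen's inequality they minimize $\psi_y$ among residuals with the same mean, so $\lambda_{\rm cond}\ge\lambda_{\mathcal P}$ for all $\mathcal P$. A reversal requires decoys that respond to the environment differently from the background.

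**Scope of the theory.** The results use oracle critics, single-sample updates, and uniform initial logits. They are asymptotic in $K$, and we make no claim about how large $K$ must be for the separation to appear. Tuning ranges over step sizes that are constant in time and vanish with $K$. The upper bound in Proposition 5 is proved only for the family of Section 3. The counterexamples lie inside the model of Liu et al. (2026), so they constrain any general theorem about that model. They do not contradict that paper's propositions or its PPO experiments.

**Conclusion.** The eventual ratchet of the conditional critic cannot be strengthened to dominance over a finite horizon, even up to polynomial factors at a common step size. On the family studied here, conditioning instead gives a worst-case guarantee after tuning, with a price of order $1/q_{\min}$.

## A Proof of Proposition 1

**Proof convention.** We take $K$ large and $\eta\le1$. "W.h.p." means with probability tending to one. Positive constants $c,C$ may change between lines and depend on all fixed parameters, but not on $K$. The arguments also apply along subsequences of $K$. Comments mark the tools adapted from earlier work.

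**Proof idea.** We change time so that each arm is sampled at a rate determined by its own logit. Below the threshold, an exponential supermartingale keeps every rival bounded until the optimal arm takes over. Above it, a change of measure shows that many rivals receive samples that would let them beat the deadline. This forces some logit to reach a power of $K$ while the optimal logit is still bounded. Conservation of the logit sum then gives the trap.

### A.1 The clock and the optimal arm

Let $\mathcal F_t$ be the history before round $t$ and $\mathbb E_t:=\mathbb E[\,\cdot\mid\mathcal F_t]$. The symbol $\Delta$ denotes a forward increment. Write $\mathcal D$ for the decoys and $\mathcal N$ for the background arms, and put
$$
p_t:=\pi_t(a^*),\qquad \bar V_t:=\sum_a\pi_t(a)\bar r(a),\qquad\mathcal E_t:=\bar r^*-\bar V_t,\qquad\kappa:=A_*-\max_iA_i>0.
$$
Then $\kappa(1-p_t)\le\mathcal E_t\le A_*$.

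For an $\mathcal F_t$-measurable set $U$ of arms, let $\theta_t(U):=\sum_{a\in U}\theta_t(a)$ and $W_t(U):=\sum_{a\in U}e^{\theta_t(a)}$. We have $|Y_t|\le1$ and $\mathbb E_t[Y_t\mid a_t=a]=\bar r(a)-\bar V_t$, so $\mathbb E_tY_t=0$. Since $\Delta\theta_t(U)=\eta Y_t(\mathbf 1\{a_t\in U\}-\pi_t(U))$,
$$
\mathbb E_t\Delta\theta_t(U)=\eta\sum_{a\in U}\pi_t(a)(\bar r(a)-\bar V_t),\qquad
\mathbb E_t(\Delta\theta_t(U))^2\le\eta^2\pi_t(U)(1-\pi_t(U)). \tag{4}
$$
If $i$ denotes the type of a sampled rival, then
$$
0\le\bar V_t-\bar r^0\le1-\pi_t(\mathcal N),\qquad |Y_t-y^i_{Z_t}|\le1-\pi_t(\mathcal N). \tag{5}
$$

The logits sum to zero, so $W_t:=\sum_ae^{\theta_t(a)}\ge K$. Define the clock by
$$
\delta_t:=\eta/W_t\le\eta/K,\qquad S_t:=\sum_{k<t}\delta_k,\qquad\sigma(s):=\inf\{t:S_t\ge s\},
$$
with $\inf\emptyset=\infty$. Directly from these definitions,
$$
\eta\pi_t(a)=e^{\theta_t(a)}\delta_t,\qquad
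\eta\pi_t(U)(1-\pi_t(U))\ge\tfrac12\min\{W_t(U),W_t(U^c)\}\,\delta_t. \tag{6}
$$

We also need a second form of (2). Let $y\neq0$, $\mathbb Ey\ge0$, and $0<s<1/\mathbb Ey$, where $1/0=\infty$. Write $\psi=\psi_y$. By strict convexity, $\psi(u)/u$ increases from $\mathbb Ey$ to $\infty$, so a unique $u_0>0$ satisfies $h:=\psi(u_0)=u_0/s$. Since $\int_0^{u_0}\log(u/u_0)\,du=-u_0$,
$$
I(y,s)=\int_0^{u_0}\log\frac h{\psi(u)}\,du-hs. \tag{7}
$$
The rate is positive by (2), and finite because $\psi(u)\ge cu^2$ near zero. It is continuous and decreasing in $s$. If $\mathbb Ey>0$, it tends to zero as $s\uparrow1/\mathbb Ey$.

**Lemma 6 (Drift dominance).** *Let $\xi_t$ be $\mathcal F_{t+1}$-measurable, with $|\xi_t|\le C_0\eta$, $g_t:=\mathbb E_t\xi_t\ge0$, and $\mathbb E_t\xi_t^2\le C_0\eta g_t$. For every stopping time $\tau$ and $b>0$,*
$$
\mathbb P\Bigl(\tau<\infty,\ \exists n\ge\tau:\sum_{\tau\le t<n}(\xi_t-g_t/2)\le-b\Bigr)\le e^{-b/(2C_0\eta)}.
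$$

*Proof.* Put $u=1/(2C_0\eta)$. The bound $e^x\le1+x+x^2$ on $[-1,1]$ gives $\mathbb E_te^{-u\xi_t}\le1-ug_t/2\le e^{-ug_t/2}$. Apply the maximal inequality to the nonnegative supermartingale $\exp(-u\sum_{\tau\le t<n}(\xi_t-g_t/2))$. ∎

> **Comment.** Bounds of this kind are standard for gradient bandits; compare Robertson et al. (2025) and Appendix B of Liu et al. (2026). Step 3 of Section A.2 applies one to logit margins, as does Lattimore (2026b).

**Lemma 7 (The deadline).** *For every fixed $s>0$,*
$$
\sup_{t\le\sigma(s)}\Bigl|e^{-\theta_t(a^*)}-1+\sum_{k<t}\mathcal E_k\delta_k\Bigr|\to0\quad\text{in probability}.
$$
*In particular, if $s<1/A_*$, there is a constant $C_*$ such that w.h.p. $\theta_t(a^*)\le C_*$ for all finite $t\le\sigma(s)$.*

*Proof.* By (4), $\xi_t:=\Delta\theta_t(a^*)$ has mean $\eta p_t\mathcal E_t\ge\eta\kappa p_t(1-p_t)$ and satisfies Lemma 6. Hence w.h.p. $X_t:=e^{-\theta_t(a^*)}\le e$ for all $t$. From $-\xi\le e^{-\xi}-1\le-\xi+\xi^2$ and $\eta p_tX_t=\delta_t$, we get
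$$
0\le\mathbb E_t\Delta X_t+\mathcal E_t\delta_t\le\eta\delta_t,\qquad\mathbb E_t(\Delta X_t)^2\le4\eta X_t\delta_t.
$$
Stop at $\sigma(s)$ or when $X_t>e$. The accumulated drift error and the martingale variance are both $O(\eta)$, so Doob's inequality proves the first claim. The second follows from $X_t\ge1-A_*s-o(1)$. ∎

**Proof of Proposition 1(a).** If $t\le(1-\varepsilon)t_K$, then $S_t\le(1-\varepsilon)/A_*$. Lemma 7 with $s=(1-\varepsilon/2)/A_*$ gives $p_t\le e^{C_*}/K$ for all such $t$, w.h.p. ∎

### A.2 Below the threshold

**Proof of Proposition 1(b).** Let $\lambda:=\limsup\eta\log K$. By continuity, choose $s\in(1/A_*,1/\max_iA_i)$ with $I(y^i,s)>\beta_i\lambda$ for every $i$.

For each type with $y^i\ne0$, take $\psi,u_0,h$ as in (7) and define
$$
F(x):=\int_0^x\psi^{-1}\bigl(he^{-\max\{w,0\}}\bigr)\,dw.
$$
This function is increasing and concave, with $F'\le u_0$ and $e^x\psi(F'(x))\le h$. Integrating the inverse function gives $F(\infty)=\int_0^{u_0}\log(h/\psi(u))\,du$. Thus $F(\infty)-hs=I(y^i,s)$. If $y^0=0$, use $F(x)=x$, $\psi=0$, and $h=0$ for that type.

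Fix $L>0$ so large that $F(L)-hs>\beta_i\lambda$ for every type. Let $\tau$ be the first time that $S_t\ge s$, or $\theta_t(a^*)\ge\frac12\log K$, or a rival logit is at least $L$. Before $\tau$, we have $1-\pi_t(\mathcal N)=o(1)$ uniformly and $W_t\le2e^LK$. In particular, $\tau\le CK/\eta$.

*Step 1: no rival reaches $L$.* Fix a rival $j$ and $t<\tau$. Write $\pi_j=\pi_t(j)\le e^L/K$ and $u=F'(\theta_t(j))$. By concavity,
$$
e^{\Delta F(\theta_t(j))/\eta}\le e^{-uY_t\pi_j}+\mathbf 1\{a_t=j\}\,e^{-uY_t\pi_j}(e^{uY_t}-1).
$$
The first term has mean $1+O(\pi_j^2)$, because $\mathbb E_tY_t=0$. By (5), the second has mean $\pi_j(\psi(u)+o(1))$. Using (6) and $\theta_t(j)<L$,
$$
\mathbb E_te^{\Delta F(\theta_t(j))/\eta}\le\exp\bigl((h+o(1))\delta_t/\eta\bigr),
$$
with a deterministic $o(1)$. Optional stopping gives
$$
\mathbb P(\theta_\tau(j)\ge L)\le\exp\bigl(-(F(L)-hs-o(1))/\eta\bigr).
$$
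Type $i$ has at most $2K^{\beta_i}\le\exp((\beta_i\lambda+o(1))/\eta)$ arms. By the choice of $L$, a union bound leaves failure probability $O(e^{-c/\eta})$.

*Step 2: the optimal arm arrives on time.* Before $\tau$, (5) gives $\mathcal E_t=A_*-o(1)$. Since $e^{-\theta_\tau(a^*)}>0$, Lemma 7 implies $S_\tau\le1/A_*+o(1)<s$ w.h.p. Together with Step 1, this shows that w.h.p. $\theta_\tau(a^*)\ge\frac12\log K$ and every rival is below $L$.

To convert clock time into rounds, note that background logits have nonpositive drift. For $t<\tau$, (4) therefore gives
$$
\mathbb E_t\Delta W_t(\mathcal N)\le\sum_{j\in\mathcal N}e^{\theta_t(j)}\mathbb E_t(\Delta\theta_t(j))^2\le e^L\eta^2.
$$
Also $|\Delta W_t(\mathcal N)|\le4e^L\eta$. Over $CK/\eta$ rounds, the drift and the martingale variance are both at most $C\eta K$. Doob's inequality yields $\max_{t<\tau}W_t\le(1+o(1))K$ w.h.p. Hence $\tau\le(1+o(1))KS_\tau/\eta\le(1+o(1))t_K$.

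*Step 3: the lead is permanent.* Let $m_t(j):=\theta_t(a^*)-\theta_t(j)$. While all these margins are at least $\log2$,
$$
\mathbb E_t\Delta m_t(j)=\eta\bigl[(p_t-\pi_t(j))\mathcal E_t+\pi_t(j)(\bar r^*-\bar r(j))\bigr]\ge\tfrac12\eta\kappa p_t(1-p_t).
$$
The second moment is at most $6\eta^2p_t(1-p_t)$, because $\pi_t(j)\le\min\{p_t,1-p_t\}$.

Apply Lemma 6 from $\tau$ with $b=\frac18\log K$, setting the increments to zero once a margin falls below $\log 2$. Since $\eta\to0$, we may take a union bound over $j$. W.h.p. the increments are never stopped, and for all $j$ and $t\ge\tau$,
$$
m_t(j)\ge\tfrac14\log K+\Lambda_t,\qquad\Lambda_t:=\frac{\eta\kappa}4\sum_{\tau\le k<t}p_k(1-p_k).
$$
Thus $(1-p_t)/p_t\le K^{3/4}e^{-\Lambda_t}$.

Let $\tau'$ be the first $t\ge\tau$ with $(1-p_t)/p_t\le K^{-1/2}$. For $\tau\le t<\tau'$, we have $p_t(1-p_t)\ge K^{-3/4}/4$ and $\Lambda_t\le\frac54\log K$. Hence $\tau'-\tau\le CK^{3/4}\log K/\eta=o(t_K)$. A second application of Lemma 6 shows that w.h.p. no margin ever falls more than $\frac18\log K$ below its value at $\tau'$. Therefore $1-p_t\le K^{-3/8}$ for every $t\ge\tau'$. ∎

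### A.3 Above the threshold

Fix a type $i$ with $\liminf\eta\log K>I(y^i,1/A_*)/\beta_i$, and write $y=y^i$. Then $y\ne0$ and $1/\eta=O(\log K)$. Choose
$$
0<s_0<s_1<s_2<s_3<s_4<1/A_*\quad\text{with}\quad I(y,s_0)<\beta_i\liminf\eta\log K. \tag{8}
$$
Let $C_*$ be the constant of Lemma 7 for $s_4$. Fix $\rho\in(\beta,1)$ and $\gamma'\in(0,\rho-\beta)$, put $M:=K^{\gamma'}$, and define
$$
\tau_*:=\inf\{t:\theta_t(a^*)>C_*\},\quad
\tau_{\mathcal D}:=\inf\{t:W_t(\mathcal D)\ge K^\rho\},\quad
\tau_M:=\inf\{t:\max_a\theta_t(a)\ge M\}.
$$
The time $\tau_M\wedge\sigma(s_4)$ is bounded, because $\delta_t\ge\eta/(Ke^M)$ before $\tau_M$. Our goal is to show that $\tau_M\le\sigma(s_4)$ w.h.p.

We start with a single arm in isolation. Let $(N_z)_{z\in\mathcal Z}$ be independent Poisson processes with rates $q_z/\eta$. Put $x(v):=\eta\sum_zy_zN_z(v)$ and $\bar v:=(\log K)^3$. Call the path $x$ *lucky* if
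$$
x(\bar v)\ge2\log K\qquad\text{and}\qquad\int_0^{\bar v}e^{-x(v)}\,dv\le s_1.
$$

**Lemma 8 (The cost of a lucky path).** *The path is lucky with probability at least $e^{-I(y,s_0)/\eta}K^{-o(1)}$.*

*Proof.* *The reference path.* Take $\psi,u_0,h$ from (7) for $s_0$. Let $u(v)$ solve $u'=-\psi(u)$ with $u(0)=u_0$. It is positive and decreases to zero. Define
$$
\phi(v):=\int_0^v\psi'(u(w))\,dw=\log\frac h{\psi(u(v))}\ge0,\qquad g(u):=u\psi'(u)-\psi(u).
$$
Substituting $dv=-du/\psi(u)$ gives
$$
\int_0^\infty e^{-\phi}\,dv=\frac{u_0}h=s_0,\qquad
\int_0^\infty g(u(v))\,dv=\int_0^{u_0}\Bigl(\frac{u\psi'}{\psi}-1\Bigr)du=I(y,s_0), \tag{9}
$$
where the last equality follows from integration by parts and (7). On $[0,u_0+1]$, we have $c\le\psi''\le C$ and $g'(u)=u\psi''(u)$. Thus $g(u)\ge cu^2$, and so $\int_0^\infty u(v)^2dv<\infty$.

*Change of measure.* Put $w(v):=\eta^{1/4}(1+v)^{-1/2}$. Under a measure $\mathbb Q$, let the $N_z$ be independent Poisson processes with intensities $q_ze^{(u+w)y_z}/\eta$ on $[0,\bar v]$. Their relative entropy is
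$$
\mathrm{KL}(\mathbb Q\|\mathbb P)=\frac1\eta\int_0^{\bar v}g(u+w)\,dv\le\frac{I(y,s_0)}\eta+\frac C\eta\int_0^{\bar v}(uw+w^2)\,dv.
$$
Since $\int_0^{\bar v}w^2=\sqrt\eta\log(1+\bar v)$, Cauchy–Schwarz bounds the last term by $C\eta^{-3/4}\log\log K=o(\log K)$.

Under $\mathbb Q$, the process $R(v):=x(v)-\int_0^v\psi'(u+w)$ is a martingale with variance rate at most $C\eta$. Split $[0,\bar v]$ at the points $2^k-1$ into $n=O(\log\log K)$ blocks, numbered from $k=0$. Let $E_k$ be the event that, during block $k$, $R$ stays within $\eta^{1/3}2^{k/2}$ of its value at the start of the block. Doob's inequality gives $\mathbb Q(E_k)\ge1-C\eta^{1/3}$.

On $\bigcap_kE_k$, we have $|R(v)|\le4\eta^{1/3}\sqrt{1+v}$. Since $\psi'(u+w)\ge\psi'(u)+cw$ and $\eta^{1/3}=o(\eta^{1/4})$,
$$
x(v)\ge\phi(v)+c\eta^{1/4}\sqrt{1+v}-C\eta^{1/4}\qquad(0\le v\le\bar v).
$$
By (9) and $\eta^{1/4}\sqrt{\bar v}\ge c(\log K)^{5/4}$, such a path is lucky.

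*Returning to $\mathbb P$.* Let $\mathrm{KL}_k$ be the relative entropy of block $k$. The data processing inequality gives $\mathrm{KL}_k\ge\mathbb Q(E_k)\log(1/\mathbb P(E_k))-\log2$. The blocks are independent under both measures, so
$$
-\log\mathbb P\Bigl(\bigcap_kE_k\Bigr)\le(1+o(1))\bigl(\mathrm{KL}(\mathbb Q\|\mathbb P)+n\log2\bigr)\le\frac{I(y,s_0)}\eta+o(\log K).\qquad∎
$$

**Lemma 9 (Lucky arms arrive early).** *There is $\nu>0$, independent of $\rho$ and $\gamma'$, such that w.h.p. either $\tau_{\mathcal D}\le\sigma(s_2)$, or at least $K^\nu$ arms of type $i$ reach logit $\rho\log K$ by time $\sigma(s_2)$.*

> **Comment.** The construction below is the exponential embedding for urns (Athreya and Karlin, 1968; Davis, 1990). The added work is to control the moving baseline and the updates that an arm receives when it is not sampled.

*Proof.* *Embedding.* Give every arm $a$ its own independent copies $N_{a,z}$ of the Poisson processes, and an internal time starting at zero. During round $t$, advance the internal time of $a$ at speed $e^{\theta_t(a)}$. The first process to jump ends the round and determines $(a_t,Z_t)$.

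By memorylessness, this generates Algorithm 1. Round $t$ lasts $\delta_t\zeta_t$, where the $\zeta_t$ are independent standard exponentials, independent of the whole discrete process. The internal time of arm $j$ before round $t$ is $v_t(j)=\sum_{k<t}\eta\pi_k(j)\zeta_k$.

The paths $x_j$ of the arms of type $i$ are independent. By (8) and Lemma 8, the number of lucky ones is binomial with mean at least $K^{2\nu}$ for some $\nu>0$. W.h.p. at least $K^\nu$ are lucky.

*Coupling error.* Let $T:=\sigma(s_2)\wedge\tau_{\mathcal D}\wedge\tau_*$. For an arm $j$ of type $i$, let $T_j$ be the first time that $t=T$, or $\theta_t(j)\ge\rho\log K$, or $\sum_{k<t}\eta\pi_k(j)\ge2\bar v$. The difference $\theta_t(j)-x_j(v_t(j))$ has increments
$$
\epsilon_t=\eta(Y_t-y_{Z_t})\mathbf 1\{a_t=j\}-\eta Y_t\pi_t(j).
$$
For $t<T_j$, both $\pi_t(j)$ and $1-\pi_t(\mathcal N)$ are at most $2K^{\rho-1}$. By (5) and $\mathbb E_tY_t=0$,
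$$
|\epsilon_t|\le CK^{\rho-1},\qquad|\mathbb E_t\epsilon_t|+\mathbb E_t\epsilon_t^2\le CK^{\rho-1}\eta\pi_t(j).
$$

We use the inequality of Freedman (1975). A martingale started at zero, with increments bounded by $b$ and total conditional variance at most $V$, ever reaches absolute value $x$ with probability at most $2\exp(-x^2/(2V+2bx/3))$. Here $b$, $V$, and the total absolute drift are at most $CK^{\rho-1}\bar v$. Taking $x=K^{(\rho-1)/4}$ and a union bound gives, w.h.p.,
$$
\max_j\max_{t\le T_j}|\theta_t(j)-x_j(v_t(j))|=o(1). \tag{10}
$$

*Clock errors.* Condition on the discrete process. If weights $w_k\in[0,1]$ sum to at least $2\bar v$, then
$$
\mathbb P\Bigl(\sum_kw_k\zeta_k<\bar v\Bigr)\le e^{\bar v}\prod_k(1+w_k)^{-1}\le(e/4)^{\bar v}=o(1/K).
$$
Thus w.h.p. every arm stopped by the third condition has $v_{T_j}(j)\ge\bar v$. By Chebyshev's inequality, w.h.p. we also have $\sum_{t<T}\delta_t\zeta_t\ge s_2-o(1)$ whenever $T=\sigma(s_2)<\infty$.

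*Conclusion.* Work on these events and that of Lemma 7. Suppose that $\sigma(s_2)<\tau_{\mathcal D}$, so $T=\sigma(s_2)<\infty$. Suppose also that some lucky arm $j$ stays below $\rho\log K$ through time $T$.

The path $x_j$ is constant on each interval $[v_t(j),v_{t+1}(j))$. If $v_{T_j}(j)\ge\bar v$, then (10) gives $\theta_t(j)\ge2\log K-o(1)$ for some $t\le T_j$, which is impossible. Hence $v_{T_j}(j)<\bar v$, and therefore $T_j=T$. But then
$$
\sum_{t<T}\delta_t\zeta_t=\sum_{t<T}e^{-\theta_t(j)}\bigl(v_{t+1}(j)-v_t(j)\bigr)\le(1+o(1))\int_0^{\bar v}e^{-x_j}\,dv\le s_1+o(1).
$$
This contradicts $s_1<s_2$. ∎

The next two lemmas turn early arrivals into a logit of size $M$. Decoys get there by drift. Background arms have no positive drift and get there by fluctuation.

**Lemma 10 (Decoys take over).** *$\mathbb P\bigl(\tau_{\mathcal D}\le\sigma(s_3),\ \sigma(s_4)<\tau_M\bigr)\to0$.*

*Proof.* Let $T:=\sigma(s_4)\wedge\tau_M\wedge\tau_*$, and fix $\alpha\in(0,\rho-\beta-\gamma')$. Before $T$, conservation gives $\theta_t(\mathcal N)\ge-|\mathcal D|M-C_*=-o(K)$. By Jensen's inequality,
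$$
W_t(\mathcal N)\ge K/2,\qquad\text{and hence}\qquad p_t\le(C/K)\pi_t(\mathcal N). \tag{11}
$$

*Step 1: the decoy weight stays large.* Put $w_t(j):=e^{\theta_t(j)}/W_t(\mathcal D)$ for $j\in\mathcal D$. Jensen's inequality gives $\Delta\log W_t(\mathcal D)\ge\sum_jw_t(j)\Delta\theta_t(j)\ge-\eta$. Define
$$
\xi_t:=\mathbf 1\{t<T,\ W_t(\mathcal D)<K^\rho\}\sum_{j\in\mathcal D}w_t(j)\Delta\theta_t(j),\qquad X_t:=\sum_{k<t}\xi_k.
$$
When the indicator is one, $\bar V_t=\bar r^0+o(1)$. Writing $\bar w_t:=\sum_jw_t(j)\pi_t(j)$, we then have
$$
\mathbb E_t\xi_t\ge c\eta\bar w_t,\qquad\mathbb E_t\xi_t^2\le\eta^2\bar w_t,\qquad\mathbb E_t|\xi_t|\le2\eta\bar w_t\le2K^\rho\delta_t.
$$
The last bound and Markov's inequality show that $\sup_tX_t\le K$ w.h.p.

Apply Lemma 6 with $b=\alpha\log K$ at the first times that $X_t\ge0,1,\dots,K$. The total failure probability is at most $(K+1)K^{-c\alpha/\eta}\to0$. Consequently, w.h.p. $X_t\ge X_{t'}-1-\alpha\log K$ for all $t'\le t$. Apply this from the start of each excursion of $W_t(\mathcal D)$ below $K^\rho$ to get
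$$
W_t(\mathcal D)\ge e^{-2}K^{\rho-\alpha}\qquad(\tau_{\mathcal D}\le t\le T). \tag{12}
$$

*Step 2: decoys collect logit mass.* By (4) and (11), for $t<T$,
$$
\mathbb E_t\Delta\theta_t(\mathcal D)\ge\eta\pi_t(\mathcal D)\Bigl[\pi_t(\mathcal N)\min_{k\ge1}A_k-p_t\Bigr]\ge c\eta\pi_t(\mathcal D)(1-\pi_t(\mathcal D)).
$$
Lemma 6 and (6) imply that w.h.p.
$$
\theta_T(\mathcal D)\ge-1+c\sum_{t<T}\min\{W_t(\mathcal D),K/2\}\,\delta_t.
$$
On the event in the statement and that of Lemma 7, we have $T=\sigma(s_4)$ and $S_T-S_{\tau_{\mathcal D}}\ge s_4-s_3-o(1)$. By (12), $\theta_T(\mathcal D)\ge cK^{\rho-\alpha}>|\mathcal D|M$. This contradicts $T<\tau_M$. ∎

**Lemma 11 (Background arms cannot all fall back).** *Suppose that $y^0\ne0$ and $\gamma'<\frac13\min\{\nu,1-\rho,\rho-\beta\}$. Let $E$ be the event that at least $K^\nu$ background arms reach $\ell:=\rho\log K$ by time $\sigma(s_2)$, and that $\sigma(s_3)<\tau_{\mathcal D}\wedge\tau_M$. Then $\mathbb P(E)\to0$.*

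*Proof.* Let $T:=\sigma(s_3)\wedge\tau_{\mathcal D}\wedge\tau_M\wedge\tau_*$, a bounded stopping time. Mark the first $n:=\lceil K^\nu\rceil$ background arms to reach $\ell$, breaking ties by index. A marked arm is *active* from that time until its logit first falls to $\ell-1$ or below. Let $U_t$ be the active set, and put
$$
\omega_t(j):=\eta^2\pi_t(j)(1-\pi_t(j)),\qquad\Omega:=\sum_{t<T}\sum_{j\in U_t}\omega_t(j),\qquad X:=\sum_{t<T}\sum_{j\in U_t}\Delta\theta_t(j).
$$

*One active arm.* Let $t<T$ and $j\in U_t$. By conservation, the other arms have total weight at least $(K-1)e^{-M/(K-1)}\ge K/2$. Hence $1-\pi_t(\mathcal N)\le4K^{\rho-1}(1-\pi_t(j))$. With $\epsilon_K:=4K^{\rho-1}/\eta$, (4)–(6) give
$$
\mathbb E_t\Delta\theta_t(j)\ge-\epsilon_K\omega_t(j),\qquad\omega_t(j)\ge c\eta K^\rho\delta_t. \tag{13}
$$
Since $\mathcal P$ is an orthogonal projection, $\mathbb E_t[Y_t^2\mid a_t=a]\ge\mathbb E(y^0)^2>0$ for every $a\in\mathcal N$. Keeping only these draws,
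$$
\mathbb E_t(\Delta\theta_t(j))^2\ge c\eta^2\bigl[\pi_t(j)(1-\pi_t(j))-\pi_t(j)^2(1-\pi_t(\mathcal N))\bigr]\ge c\,\omega_t(j).
$$

*All active arms.* We have $0<\theta_t(j)<M$ and $M^2\epsilon_K\to0$. The last two displays therefore give $\mathbb E_t\Delta(\theta_t(j)^2)\ge c\,\omega_t(j)$. For each marked arm, these increments telescope to at most $(M+1)^2$. Thus $\mathbb E\Omega\le CnM^2$.

By (13), the compensator of $X$ is at least $-\epsilon_K\Omega$. By (4), its martingale part has variance at most $\mathbb E\Omega$, because $\pi(U)(1-\pi(U))\le\sum_{j\in U}\pi(j)(1-\pi(j))$. The negative part of $X$ therefore satisfies
$$
\mathbb EX_-\le CnM^2\epsilon_K+CM\sqrt n=o(n).
$$

On $E$ and the event of Lemma 7, we have $T=\sigma(s_3)$, and all $n$ arms are marked by $\sigma(s_2)$. An arm deactivated by time $T$ contributes at most $-1$ to $X$. An arm still active at $T$ contributes at most $M$ to $X$ and, by (13), at least $c\eta K^\rho$ to $\Omega$. Hence
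$$
n\le X_-+\frac{CM\Omega}{\eta K^\rho}.
$$
The right side has expectation $o(n)$, since $M^3=o(\eta K^\rho)$. Markov's inequality finishes the proof. ∎

**Lemma 12 (A large logit is a trap).** *Suppose that $\max_a\theta_\tau(a)-\theta_\tau(a^*)\ge G(1+\log K)>0$ at a finite stopping time $\tau$. With conditional probability at least $1-1/K$, we have $p_t\le e^{2-G}$ for all $\tau\le t\le\tau+e^{G-2}/K^2$.*

*Proof.* Sort the logits as $\theta_{(1)}\ge\theta_{(2)}\ge\cdots$, and let $a^*$ have rank $n\ge2$. Let $\mu_k$ be the average of the top $k$ logits, and put $g_k:=\mu_k-\theta_{(k+1)}$. Since $\mu_k-\mu_{k+1}=g_k/(k+1)$,
$$
\theta_{(1)}-\theta_{(n)}=\sum_{k=1}^{n-2}\frac{g_k}{k+1}+g_{n-1}\le(1+\log K)\max_{k<n}g_k.
$$
So there is a set $U\not\ni a^*$ for which $\Gamma_t:=\theta_t(U)/|U|-\max_{a\notin U}\theta_t(a)$ satisfies $\Gamma_\tau\ge G$.

While $\Gamma_t\ge G-2$, each arm outside $U$ has probability at most $e^{2-G}$. Thus $\pi_t(U^c)\le b:=Ke^{2-G}$, and a draw from $U$ lowers $\Gamma_t$ by at most $2b$. During the next $\lfloor1/(Kb)\rfloor$ rounds, the bound $\Gamma_t\ge G-2$ therefore persists unless an arm outside $U$ is drawn. The first such draw occurs in these rounds with probability at most $1/K$. ∎

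**Proof of Proposition 1(c).** Suppose first that $i\ge1$. Given $\gamma\in(0,1-\beta)$, choose $\rho<1$ and $\gamma'$ with $\gamma<\gamma'<\rho-\beta$. A decoy at logit $\rho\log K$ forces $W_t(\mathcal D)\ge K^\rho$. Both alternatives in Lemma 9 thus give $\tau_{\mathcal D}\le\sigma(s_2)$, and Lemma 10 gives $\tau_M\le\sigma(s_4)$ w.h.p.

If $i=0$, choose any $\rho\in(\beta,1)$, then $\gamma'$ as in Lemma 11, and then $\gamma\in(0,\gamma')$. Lemmas 9 and 11 give $\tau_{\mathcal D}\wedge\tau_M\le\sigma(s_3)$ w.h.p. Lemma 10 again gives $\tau_M\le\sigma(s_4)$ w.h.p.

In both cases, w.h.p. $\tau_M$ is finite and, by Lemma 7, $\theta_t(a^*)\le C_*$ for all $t\le\tau_M$. Thus $p_t\le e^{C_*}/K$ up to $\tau_M$. Lemma 12 with $G=(K^{\gamma'}-C_*)/(1+\log K)$ keeps $p_t=o(1)$ for more than $\exp(K^\gamma)$ further rounds. ∎

**Proof of Corollary 2.** For the first claim, use Proposition 1(b) with $\lambda$ slightly below $\lambda_{\mathcal P}$. For the second, split the values of $K$ according to whether $\eta\log K\le(1+\varepsilon/2)\lambda_{\mathcal P}$. Where this holds, apply part (a) with $\varepsilon/2$. Elsewhere, apply part (c). ∎

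## B Proofs for Section 4

Write $I(y):=I(y,1/A_*)$, and identify a number with the corresponding constant vector. If $y$ equals $A/w$ with probability $w$ and zero otherwise, then $\psi_y(u)=w\psi_A(u/w)$. A change of variable in (2) gives
$$
I(y)=w\,I(A). \tag{14}
$$

**Proof of Proposition 3.** Both instances have $A_*=0.4$ and $\beta=1/12$. The decoy residuals are as follows.

| | Shared | Conditional |
|---|---|---|
| I | $(0.6,\,0)$ | $(0.3,\,0.3)$ |
| II | $(0.3,\,0.3)$ | $(0,\,0.6)$ |

With $\ell:=\log(4/3)$,
$$
I(0.3)=\frac1{0.3}\int_0^\infty\Bigl(\ell-\log\frac{e^x-1}x\Bigr)_+dx.
$$
From $1\le\sinh(v)/v\le e^{v^2/6}$, we get $x/2\le\log((e^x-1)/x)\le x/2+x^2/24$. The upper bound is at most $0.525x$ on $[0,0.6]$, and $\ell/0.525<0.6$. The integral therefore lies between $\ell^2/1.05$ and $\ell^2$, so $0.262<I(0.3)<0.276$.

A constant decoy residual contributes $12I(0.3)>3.1$ to (3). By (14), a nonconstant one contributes $6I(0.3)<1.7$.

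The background term is infinite for the conditional critic. For the shared critic, $y^0=\pm0.3$, and $\psi_{y^0}(u)=\cosh(0.3u)-1\le0.09u^2$ for $u\le5$. Hence
$$
I(y^0)\ge\int_0^{40/9}\log\frac{40}{9u}\,du=\frac{40}9.
$$
In each instance, the critic with the constant decoy residual has threshold above $2$, and the other has a decoy term below $2$. Apply Proposition 1 with $t_K=1.25K\log K$ and $\gamma=0.9<11/12$. ∎

**Proof of Proposition 4.** Distinct partitions define distinct linear projections. A finite union of proper subspaces cannot cover $[0,1]^{\mathcal Z}$. We may therefore choose $f\in[0,1]^{\mathcal Z}$ with $\mathcal Pf\ne\mathcal Qf$ whenever $\mathcal P\ne\mathcal Q$.

Fix $\beta\in(0,1-\gamma)$. For $\epsilon\in(0,1/6]$, define $\mathcal I_{\mathcal P}$ by $\beta_1=\beta$ and
$$
r^0=\epsilon f,\qquad r^1=\tfrac12+\epsilon\mathcal Pf,\qquad r^*=\tfrac12+2\epsilon+\epsilon f.
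$$
These are valid instances satisfying (a), with $A_1=1/2$ and $A_*=1/2+2\epsilon$.

For every critic, $|y^0|\le1/6$, so $I(y^0)\ge I(1/6,2)>0$. On the other hand, $I(1/2)\to0$ as $\epsilon\to0$. Fix $\epsilon$ so small that $I(1/2)/\beta\le I(1/6,2)$.

On $\mathcal I_{\mathcal P}$, the $\mathcal Q$-critic has $y^1=\frac12+\epsilon(\mathcal Pf-\mathcal Qf)$. For $\mathcal Q=\mathcal P$ this is constant, and the threshold is $I(1/2)/\beta$. For $\mathcal Q\ne\mathcal P$ it is nonconstant with mean $1/2$. Strict Jensen's inequality gives $\psi_{y^1}(u)>\psi_{1/2}(u)$ for all $u>0$, so $I(y^1)<I(1/2)$.

There are finitely many pairs $\mathcal P\ne\mathcal Q$. Choose $\lambda$ above all their values $I(y^1)/\beta$ and below $I(1/2)/\beta$. Parts (b) and (c) of Proposition 1 complete the proof. ∎

**Proof of Proposition 5.** Write $w:=q_{\min}$. In the two constructions below, take $J=1$ and $\beta_1=1/2$.

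*The factor $1/w$ is attained.* Choose $z_0$ with $q_{z_0}=w$, and set
$$
r^0_z=\tfrac12\mathbf 1\{z\ne z_0\},\qquad r^1=\tfrac12,\qquad r^*=\tfrac12+\epsilon.
$$
The shared decoy residual is the constant $w/2$. The conditional one equals $1/2$ with probability $w$ and zero otherwise, so (14) gives $\lambda_{\rm cond}=2wI(w/2)$.

As $\epsilon\to0$, we have $I(w/2)\to0$, while the shared background term is at least $I(y^0,2/w)>0$. For small $\epsilon$, therefore, $\lambda_{\rm shared}=2I(w/2)=\lambda_{\rm cond}/w$.

*Every other critic has unbounded price.* If $\mathcal P$ has a cell of size at least two, choose $f\in[0,1/2]^{\mathcal Z}$ with $\mathcal Pf\ne f$. Set $r^0=f$, $r^1=f+\epsilon$, and $r^*=f+2\epsilon$. As $\epsilon\to0$, scaling in (2) gives $\lambda_{\rm cond}=2I(1,1/2)/\epsilon\to\infty$. Meanwhile $\lambda_{\mathcal P}\le I(f-\mathcal Pf,1/(2\epsilon))$ stays bounded.

*The upper bound.* Fix an instance, a partition $\mathcal P$, and a decoy type $i$. Let $y^i,y^0$ be the residuals of $\mathcal P$. The conditional residual is $d:=r^i-r^0=y^i-y^0$. We claim that, for an absolute constant $c>0$,
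$$
I(d)\ge cw\min\{I(y^i),I(y^0)\}. \tag{15}
$$
Dividing by $\beta_i\le1$ and minimizing over $i\ge1$ then gives $\lambda_{\rm cond}\ge cw\lambda_{\mathcal P}$, as required.

Let $\mu:=\mathbb Ed_+$. The common optimal arm gives $d_+\le r^*-r^0$, so $A_i\le\mu\le A_*$. Also $\mathbb Ed_-=\mu-A_i\le\mu$. Hence $\mathbb E|d|\le2\mu$ and $|d|\le\mu/w$.

Put $\varphi(x):=e^x-1-x$ and $\chi(x):=\varphi(x)/x$, with $\chi(0)=0$. On $[0,\infty)$, $\chi$ is increasing and convex. Since $\varphi(x)\le\varphi(|x|)$,
$$
\psi_d(u)/u\le A_i+2\mu\,\chi(u\mu/w). \tag{16}
$$
For any $y$ with $\mathbb Ey_+\ge\mu/2$, the bound $\varphi(x)\ge\varphi(x_+)$ and Jensen's inequality give
$$
\psi_y(u)/u\ge\mathbb Ey+\tfrac\mu2\,\chi(u\mu/2). \tag{17}
$$
Since $\mathbb Ey^0=0$, we have $\mu\le\mathbb Ey^i_++\mathbb Ey^0_+$. So (17) applies to $y^i$ or to $y^0$.

Suppose that $\mathbb Ey^i_+\ge\mu/2$. Evaluate (17) for $y^i$ at $u'=8u/w$ and use $\chi(4x)\ge4\chi(x)$. With (16), this gives $\psi_{y^i}(u')/u'\ge\psi_d(u)/u$. Hence $I(d)\ge(w/8)I(y^i)$.

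Otherwise, $A_i\le\mathbb Ey^i_+<\mu/2$, and (17) applies to $y^0$. With $R:=A_*/\mu\ge1$, we obtain
$$
I(d)\ge\frac w\mu\int_0^\infty\log_+\frac R{\frac12+2\chi(x)}\,dx,\qquad
I(y^0)\le\frac2\mu\int_0^\infty\log_+\frac{2R}{\chi(x)}\,dx.
$$
Both integrals are finite, positive, and continuous in $R\in[1,\infty)$. Because $\log\chi(x)\sim x$ as $x\to\infty$, both are asymptotic to $\frac12(\log R)^2$ as $R\to\infty$. Their ratio is therefore bounded below by a positive absolute constant, which proves (15). ∎
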